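# The last step of random order greedy

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $f$ be a monotone submodular function with $f(\emptyset)=0$, on a finite set $\mathcal U$ which is partitioned into nonempty parts $P_1,\dots,P_r$. We write $f(X|Y)=f(X\cup Y)-f(Y)$. The goal is to choose one element from each part so as to maximize $f$. We denote the optimal value by $\mathrm{OPT}$, and assume that it is positive. *Random order greedy* is the following algorithm:

1. Draw a uniformly random permutation $\pi$ of $\{1,\dots,r\}$, and set $A\leftarrow\emptyset$.
2. For $d=1,\dots,r$, add to $A$ an element $b\in P_{\pi(d)}$ whose *gain* $f(b|A)$ is maximal.
3. Output $A$.

As in Filmus [Fil18], ties are broken by a fixed rule, which may depend on the order of the parts seen so far but not on the order of the others. We regard the rule as part of the instance. Let $S_t$ be the expected gain in step $t+1$, so that the output has expected value $S=S_0+\cdots+S_{r-1}$.

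In Filmus's worst instance on two parts, the gains are $3,1$ and the optimum is $6$. In his worst instance on three parts, the gains are $4,2,1$ and the optimum is $12$. In both, the algorithm is still gaining in its last step. This is forced: we will see that an instance with $S_{r-1}=0$ is solved optimally, whatever the number of parts. So we ask how good the algorithm must be if its last step gains little.

**Definition 1.1.** For $\lambda>0$, let $\rho(r,\lambda)$ be the infimum of $S/\mathrm{OPT}$ over instances with $r$ parts which satisfy $S_{r-1}\le\lambda\,\mathrm{OPT}$. Let $\rho_\infty$ be the infimum of $S/\mathrm{OPT}$ over all instances. Define $\rho^{\mathrm{cov}}(r,\lambda)$ and $\rho^{\mathrm{cov}}_\infty$ in the same way, allowing only weighted coverage functions.

It is known that $0.5096\le\rho_\infty\le\rho^{\mathrm{cov}}_\infty\le 19/33$ [BFFG18, Fil18]. The lower bound follows a strategy of Korula, Mirrokni and Zadimoghaddam [KMZ18]: if the ratio is close to $1/2$, then a final constant fraction of the steps must contribute noticeably. For the special case of welfare maximization, Korula et al. also made a conjecture about the very last step, which would imply $\mathrm{OPT}\le S+rS_{r-1}$. That conjecture was recently refuted by an example with three items [W+26, Section 3.1].

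In this note we find the best possible inequality of this form for partition matroids, and show that $\rho(r,\lambda)$ goes through several phases. Below, $\lambda=\lambda(r)$ and limits are taken as $r\to\infty$.

**Theorem 1.2.**

(a) *Every instance with $r\ge2$ parts satisfies*
$$\mathrm{OPT}\le S+\Big(\tbinom{r+1}2-1\Big)S_{r-1}.$$
*For all $r\ge2$ and $0<\lambda\le 1/(er^2)$, we have $\rho(r,\lambda)=1-\big(\binom{r+1}2-1\big)\lambda$.*

(b) *If $\lambda r^2\to\infty$ and $\lambda r^{3/2}\to0$, then $\rho(r,\lambda)\to2-\sqrt2$.*

(c) *If $\lambda r^{3/2}\to\infty$, then $\limsup\rho(r,\lambda)\le0.5856<2-\sqrt2$.*

(d) *If $\lambda r^{1+\epsilon}\to\infty$ for every $\epsilon>0$, then $\rho(r,\lambda)\to\rho_\infty$.*

Thus the ratio has a plateau of height $2-\sqrt2\approx0.5858$, which begins at the scale $r^{-2}$ and ends at the scale $r^{-3/2}$. Coverage functions have a single threshold, and it lies elsewhere.

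**Theorem 1.3.**

(a) *For all $r\ge 2$ and $\lambda>0$, we have $\rho^{\mathrm{cov}}(r,\lambda)\ge1-2\big(\lambda r(2+\ln r)\big)^{1/4}$. In particular, if $\lambda r\ln r\to0$, then $\rho^{\mathrm{cov}}(r,\lambda)\to1$.*

(b) *If $\lambda r\ln r\to\infty$, then $\rho^{\mathrm{cov}}(r,\lambda)\to\rho^{\mathrm{cov}}_\infty$.*

For example, when $\lambda=r^{-7/4}$, the algorithm is asymptotically optimal on coverage functions, while its ratio on general submodular functions is below $1-1/e$.

Filmus bounds $\mathrm{OPT}$ by linear combinations of $S_0,\dots,S_{r-1}$, and conjectures that coverage functions attain the worst approximation ratio for every $r$. Our results show that coverage functions do not determine which linear bounds are valid. Indeed, $2x^{1/4}\le0.3+63x$ by the AM–GM inequality, and so
$$0.7\,\mathrm{OPT}\le S+63r(2+\ln r)S_{r-1}$$
holds for all coverage functions. By Theorem 1.2(b), it fails for some submodular function whenever $r$ is large. The conjecture itself concerns the unconditional ratio, and we do not settle it. Our lower bounds apply in particular to welfare maximization, but our examples are not welfare instances.

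## 2 The linear range

In this section we prove Theorem 1.2(a). We begin with some notation, mostly taken from [Fil18].

The elements of $P_j$ have *color* $j$. A *sequence* always consists of distinct colors. We denote an optimal solution by $o_1,\dots,o_r$. For a nonempty sequence $\sigma$, let $s_\sigma$ be the element chosen in step $|\sigma|$ when $\pi$ starts with $\sigma$. Its color is the last entry of $\sigma$. Let $A_\sigma$ consist of the elements $s_\beta$, where $\beta$ ranges over the nonempty prefixes of $\sigma$.

We can also treat the $o_j$ and $s_\sigma$ as distinct formal symbols. They form a set $\mathcal N$, partitioned by color, which is the ground set in our constructions.

The expected gains are non-increasing:
$$S_0\ge S_1\ge\cdots\ge S_{r-1}.\tag{1}$$
Indeed, by submodularity the gain in step $t+2$ is at most what the same part would gain in step $t+1$, and exchanging $\pi(t+1)$ with $\pi(t+2)$ preserves the distribution of $\pi$.

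### 2.1 Upper bound

The construction uses the fact that one parity check recovers one erased coordinate, whichever coordinate it is. Fix a real number $L\ge r$, and let $c_t=L(1-1/r)^{-(r-1-t)}$ for $0\le t\le r-2$. These numbers decrease with $t$, and they satisfy
$$c_t=L+\frac{c_t+\cdots+c_{r-2}}r,\qquad c_0\le eL.$$

We define $f=g+h$ on $\mathcal N$. Take a vector space over $\mathbb F_2$ with basis $(x_{d,j})_{1\le d,j\le r}$. Assign vectors to the symbols as follows, where $\sigma$ has length $d\le r-1$ and ends with $j$:
$$o_j\mapsto\{x_{1,j},\dots,x_{r,j}\},\qquad s_\sigma\mapsto\Big\{x_{1,j},\dots,x_{d-1,j},\ \sum_{i\notin\sigma}x_{d,i}\Big\}.$$
Symbols $s_\sigma$ with $|\sigma|=r$ get no vectors. Let $g(X)$ be the dimension of the span of the vectors assigned to $X$.

The function $h$ is a coverage function. For each $1\le d\le r-1$ and each color $j$, it has a point of weight $(c_{d-1}-d)/r$, covered by $o_j$ and by all $s_\sigma$ with $|\sigma|=d$.

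Suppose that $\sigma$ has length $r-1$ and omits $j$. For each $d\le r-1$, the vectors of $A_\sigma$ with first index $d$ are one sum and all of its terms other than $x_{d,j}$. Hence the vectors of $A_\sigma$ are independent, and they span $x_{1,j},\dots,x_{r-1,j}$.

Now suppose that the algorithm has chosen $A_\sigma$, where $|\sigma|=t\le r-2$, and that color $j$ arrives. By independence, $s_{\sigma j}$ gains exactly $c_t$. No other element gains more:

- If $|\beta|>t$, then $f(s_\beta)\le c_t$.
- If $|\beta|\le t$, then $s_\beta$ gains nothing from $h$, and at most $r\le c_t$ from $g$.
- The element $o_j$ gains at most $r+(c_t+\cdots+c_{r-2})/r\le c_t$.

We break ties in favor of $s_{\sigma j}$. When the last color $j$ arrives, all points are covered and $x_{1,j},\dots,x_{r-1,j}$ are spanned. So every element of $P_j$ gains at most $1$, and $o_j$ gains exactly $1$.

Writing $C=c_0+\cdots+c_{r-2}$, we obtain
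$$S_{r-1}=1,\qquad S=C+1,\qquad f(o_1,\dots,o_r)=r^2+C-\tbinom r2=C+\tbinom{r+1}2.$$
The inequality of Theorem 1.2(a), proved below, shows that $o_1,\dots,o_r$ is optimal, and it holds with equality. When $L=r$ we have $\mathrm{OPT}\le rc_0\le er^2$. As $L$ grows, $S_{r-1}/\mathrm{OPT}$ therefore takes every value in $(0,1/(er^2)]$.

### 2.2 Lower bound

We use the proof system of [Fil18]. A *line* has the form $A_\sigma\to b$, where $b\in\mathcal N$ has a color which does not occur in $\sigma$. We say that the line *derives* $b$ and has *depth* $|\sigma|$. A *legal proof* is a list of lines which derives all of $o_1,\dots,o_r$, and in which every symbol on a left-hand side has been derived by an earlier line.

**Lemma 2.1** ([Fil18, Lemma 3.6]). *If some legal proof has $w_t$ lines of depth $t$ for each $t$, then every instance satisfies $\mathrm{OPT}\le\sum_tw_tS_t$.*

Call a color $j$ *cheap* once we have derived $A_\sigma$ for some sequence $\sigma$ of length $r-1$ which omits $j$. From then on, any symbol of color $j$ can be derived by one line of depth $r-1$.

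**Lemma 2.2.** *Suppose that $A_\sigma$ has been derived, and that $\sigma$ omits exactly $k\ge1$ colors. These colors can be made cheap using one line of each depth $r-k,\dots,r-2$, and $\binom k2$ lines of depth $r-1$.*

*Proof.* Let the colors be $j_1,\dots,j_k$. Derive $A_{\sigma j_1\dots j_{k-1}}$, each symbol from its predecessors. This makes $j_k$ cheap. Then for $i=k-1,\dots,1$, derive $A_{\sigma j_1\dots j_{i-1}j_{i+1}\dots j_k}$. The $k-i$ new symbols have the cheap colors $j_{i+1},\dots,j_k$, and deriving them makes $j_i$ cheap. $\square$

Apply the lemma to the empty sequence, and then derive $o_1,\dots,o_r$ at depth $r-1$. The resulting legal proof has $w=(1,\dots,1,\binom{r+1}2)$, which completes the proof of Theorem 1.2(a). For $r=2$ this is the weight vector $(1,3)$ of [Fil18].

## 3 An upper bound method

In this section we show how to modify the final steps of an example so that its last gain becomes small.

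We need a standard operation on polymatroids, the principal extension (see [Lov83]). Let $g$ be monotone submodular, let $F$ be a subset of its ground set, and let $a\ge0$. We adjoin a *generic element $z$ of size $a$ in $F$* by setting
$$g(X\cup\{z\})=\min\big(g(X)+a,\ g(X\cup F)\big).$$
The extended function is monotone submodular. The only case that is not immediate is the one in which the two minima are attained by different terms, and there
$$g(X)+a+g(Y\cup F)\ge g(X\cap Y)+a+g(X\cup Y\cup F).$$
For every set $X$ of previously existing elements,
$$g(z)\le a,\qquad g(z|F)=0,\qquad g(F|X\cup\{z\})=\max\big(0,\ g(F|X)-a\big).\tag{2}$$
We say that $X$ *spans* $Y$ if $g(Y|X)=0$. This relation is transitive.

It is convenient to work with upper bounds on the gains, without having to specify the choices of the algorithm.

**Definition 3.1.** A *scheme* consists of a normalized monotone submodular function $g$ on $\mathcal N$ and *caps* $c_0\ge\cdots\ge c_{r-1}\ge0$, such that $g(b|A_\sigma)\le c_{|\sigma|}$ whenever the color of $b$ does not occur in $\sigma$. Its *value* is $g(o_1,\dots,o_r)$ and its *cost* is $\sum_tc_t$. Its *$m$-residue* is the maximum of $g(P_j|A_\sigma)$ over $|\sigma|=r-m$ and $j\notin\sigma$.

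Schemes can be scaled and added. We can also *symmetrize* $g$ by averaging it over the $r!$ renamings of the colors, which preserves the caps and the value.

**Lemma 3.2.** *Given a scheme of value $V>0$, there is an instance with $\mathrm{OPT}\ge V$ and $S_t=c_t$ for all $t$. If $g$ is a coverage function, then the instance can be taken to be a coverage instance.*

*Proof.* Let $\sigma^-$ be $\sigma$ without its last entry. We first arrange that $g(s_\sigma)=g(s_\sigma|A_{\sigma^-})$ for all $\sigma$. For a coverage function, remove from $s_\sigma$ the points covered by $A_{\sigma^-}$. In general, replace $s_\sigma$ by a generic element of size $g(s_\sigma|A_{\sigma^-})$ in $\{s_\sigma\}$. In both cases each new element is spanned by the old one, and by induction on $|\sigma|$, the old and new sets $A_\sigma$ span each other. So the caps remain valid.

Next, symmetrize. Now $g(s_\sigma)=g(s_\sigma|A_{\sigma^-})=a_d$ depends only on $d=|\sigma|$, and $a_d\le c_{d-1}$. Obtain $f$ from $g$ by adding, for each $d$, a point of weight $c_{d-1}-a_d$ covered by all $s_\sigma$ with $|\sigma|=d$.

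Suppose that the algorithm has chosen $A_\sigma$, where $|\sigma|=t$, and that color $j$ arrives. The element $s_{\sigma j}$ gains $c_t$. If $|\beta|>t$, then $f(s_\beta)=c_{|\beta|-1}\le c_t$. All other elements of $P_j$ gain nothing from the new points, and so gain at most $c_t$. We may therefore break ties in favor of $s_{\sigma j}$. $\square$

Conversely, a fixed instance yields schemes with many colors and bounded residue.

**Lemma 3.3.** *Consider an instance with $k$ parts and ratio $\alpha=S/\mathrm{OPT}$, and let $K=kf(\mathcal U)/\mathrm{OPT}$. For each $r\ge k$ there is a scheme on $r$ colors with value $V=k\lfloor r/k\rfloor$ and cost $\alpha V$, in which $c_0\le K$ and $g(P_j)\le K$ for all $j$. If $f$ is a coverage function, then so is $g$.*

*Proof.* Scale $f$ so that $\mathrm{OPT}=k$. Take the sum of $\lfloor r/k\rfloor$ disjoint copies, and add parts containing one worthless element until there are $r$ parts. The algorithm treats each copy separately, in uniformly random order. So the new instance has optimum $V$ and expected output $\alpha V$.

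Interpreting the symbols of $\mathcal N$ in this instance gives a function $g$ with $g(P_j)\le K$. By the greedy rule, $g(b|A_\sigma)\le g(s_{\sigma j}|A_\sigma)$ for all $b$ of color $j\notin\sigma$. After symmetrization, the right-hand side equals the expected gain $S_{|\sigma|}$ of the new instance. By (1), these gains can serve as caps. $\square$

The main result of this section is the following lemma.

**Lemma 3.4.** *Let $n\ge1$ and $M\ge2$ be integers with $m=M^n\le r$. Consider a scheme whose $m$-residue is at most $\phi$, and put*
$$\eta=\frac{\phi}{n(M-1)}.$$
*There is a scheme with the same value whose last cap is $\eta$, and whose cost is larger by at most*
$$mc_0+r\eta+r\max(0,\ \phi/n-c_{r-1}).$$

*Proof.* We keep the $o_j$, and the $s_\sigma$ with $|\sigma|\le r-m$, and call these elements *old*. Each remaining symbol will stand for a set of newly adjoined elements, the new function being the value of $g$ on the union. Throughout the proof, $P_j$ denotes the original part.

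First, for each color $j$, adjoin generic elements $z_{1,j},\dots,z_{n,j}$ of size $\phi/n$ in $P_j$.

For $1\le i\le n$, let *stage $i$* consist of the steps $d$ with $r-M^i<d\le r-M^{i-1}$. Go over the sequences $\sigma$ with $r-m<|\sigma|<r$ in order of increasing length. Suppose that $|\sigma|$ belongs to stage $i$ and that $\sigma$ ends with $j$. Let $R$ be the set of $M^i$ colors missing from the first $r-M^i$ entries of $\sigma$, and let
$$F=\{z_{i,k}:k\in R\}.$$
Adjoin a generic element $y_\sigma$ of size $\eta$ in $F$, and let $s_\sigma$ stand for $\{z_{i,j},y_\sigma\}$. For $|\sigma|=r$, let $s_\sigma$ stand for the empty set.

We claim that the following caps are valid:
$$c'_t=\max(c_t,\ c_{r-m},\ \phi/n+\eta)\quad(t\le r-2),\qquad c'_{r-1}=\eta.$$
They are non-increasing, and their sum obeys the stated bound.

Let $|\sigma|=t\le r-2$. A redefined symbol has value at most $\phi/n+\eta$. An old element whose color is not in $\sigma$ gains at most $\max(c_t,c_{r-m})$, as we see by conditioning only on the first $\min(t,r-m)$ elements of $A_\sigma$.

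Now let $\sigma$ have length $r-1$ and omit $j$. Fix a stage $i$. All prefixes of $\sigma$ in this stage use the same set $F$, and $z_{i,j}\in F$. Let $X\subseteq F$ consist of the elements $z_{i,k}$ for the colors $k$ which arrive during the stage. Only $M^{i-1}$ elements of $F$ lie outside $X$, and so
$$g(F|X)\le M^{i-1}\phi/n=(M^i-M^{i-1})\eta.$$
Besides $X$, the stage supplies $M^i-M^{i-1}$ generic elements of size $\eta$ in $F$. Applying (2) to them in order shows that $A_\sigma$ spans $F$.

It follows that $A_\sigma$ spans $z_{1,j},\dots,z_{n,j}$. By (2) and the bound on the residue, these elements span $P_j$ together with the first $r-m$ elements of $A_\sigma$. Hence old elements of color $j$ gain nothing, and redefined ones gain at most $\eta$. $\square$

## 4 The plateau

In this section we prove Theorem 1.2(b).

### 4.1 Upper bound

With $n=1$, Lemma 3.4 costs almost nothing if the residue is at most the last cap. We construct a scheme with this property.

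**Lemma 4.1.** *Let $m=o(r)$ be a positive integer. For large $r$ there is a scheme of value $r$ and cost $(2-\sqrt2+o(1))r$, whose caps lie in $[\delta,1]$ and whose $m$-residue is at most $\delta$, where $\delta=\sqrt2-1+o(1)$.*

*Proof.* Write $r=T+D$, where $T\le r-m$ is the largest integer such that
$$T(T+1)\le2D(D-m).\tag{3}$$
Then $T/D\to\sqrt2$, and so $\delta:=D/r\to\sqrt2-1$. For large $r$ we have $T+1\le2D$ and $D>m$. We construct a coverage scheme of value $r^2$, with caps $c_t=\max(r-t,D)$ and $m$-residue $D$, and then divide it by $r$. Before the division, its cost is
$$rD+T(T+1)/2=(2-\sqrt2+o(1))r^2.$$

*The points.* Mark the sequences of lengths $1,\dots,T$ independently, a sequence of length $d$ being marked with probability $1/(T-d+1)$. Consider any sequence, and let $p\le u\le T$ with $p<T$. If none of its prefixes of length at most $p$ is marked, then the conditional probability that none of length at most $u$ is marked is
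$$\frac{T-u}{T-p}.\tag{4}$$
For each color $i$ and each marking $\chi$, there is a *shared* point $(i,\chi)$ of weight $T\Pr[\chi]$. For each $i$ there is also a *private* point of weight $D$. The set $o_i$ covers all points of color $i$, whose total weight is $r$.

*The first $T$ steps.* For $|\sigma|\le T$, the set $s_\sigma$ covers $(i,\chi)$ if $i\notin\sigma$, and $\chi$ marks $\sigma$ but none of its proper prefixes. By (4), it covers weight exactly $1$ of each color $i\notin\sigma$.

*The remaining steps.* After $T$ steps, the shared points of the colors which have not arrived are all covered. The color which arrived in step $u+1$ has uncovered shared weight $T-u$. The total is $T(T+1)/2$. By (3), we can divide these points into $D-m$ pieces of weight at most $D$, splitting points if necessary. We do this for each sequence of length $T$, and let steps $T+1,\dots,r-m$ cover one piece each. Later steps cover nothing. After $r-m$ steps only private points are uncovered, and so the $m$-residue is $D$.

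*The caps.* Since $c_t=D$ for $t\ge T$, it suffices to consider $|\sigma|=t\le T$, where the cap is $r-t$. For $j\notin\sigma$, the set $o_j$ gains $D+T-t=r-t$. A set $s_\beta$ with $|\beta|>T$ has weight at most $D$.

It remains to consider a set $s_\beta$ with $|\beta|\le T$ whose color is not in $\sigma$. Let $p<|\beta|$ be the length of the longest common prefix of $\beta$ and $\sigma$. Condition on $\beta$ being marked and its proper prefixes being unmarked. The marks on the prefixes of $\sigma$ of length greater than $p$ are unaffected by this conditioning. The first $p$ colors of $\sigma$ contribute nothing to $s_\beta$. Summing (4) over the other colors gives
$$g(s_\beta|A_\sigma)\le\sum_{u=p}^{t-1}\frac{T-u}{T-p}+(r-t)\frac{T-t}{T-p}.$$
If $p<t$, then the average of $T-u$ over $p\le u<t$ is $T-t+(t-p+1)/2\le T-t+D=r-t$. So in all cases,
$$g(s_\beta|A_\sigma)\le(r-t)\,\frac{(t-p)+(T-t)}{T-p}=r-t.\qquad\square$$

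Suppose now that $\lambda r^2\to\infty$, and take $m=1+\lceil\max(\sqrt r,\,1/(\lambda r))\rceil=o(r)$. Apply Lemma 3.4 to the scheme of Lemma 4.1, with $n=1$, $M=m$ and $\phi=\delta$. The last cap $\eta=\delta/(m-1)$ is at most $\lambda r$, and the cost increases by at most $m+r\eta=o(r)$. Lemma 3.2 gives $\rho(r,\lambda)\le2-\sqrt2+o(1)$.

### 4.2 Lower bound

We run the argument of Section 2.2 at two scales, within blocks and between blocks.

**Lemma 4.2.** *Let $m=\lceil\sqrt r\rceil$. Every instance satisfies*
$$\mathrm{OPT}\le S+rS_{r-m}+3r^{3/2}S_{r-1}.$$

*Proof.* Cut the sequence $1,\dots,r$ into $\ell\le m$ nonempty blocks $B_1,\dots,B_\ell$ of length at most $m$. Derive $A_{B_1\dots B_{\ell-1}}$, each symbol from its predecessors, and use Lemma 2.2 to make $B_\ell$ cheap. Apart from lines of depth $r-1$, this takes one line of each depth $0,\dots,r-2$.

For $i=\ell-1,\dots,1$, derive $A_{B_1\dots B_{i-1}B_{i+1}\dots B_\ell}$. The new symbols have cheap colors, so this takes at most $r$ lines of depth $r-1$. Then use Lemma 2.2 to make $B_i$ cheap. Finally, derive $o_1,\dots,o_r$.

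The applications of Lemma 2.2 to $B_1,\dots,B_{\ell-1}$ use at most $r$ lines of depth less than $r-1$, and all of these have depth at least $r-m$. The total number of lines of depth $r-1$ is at most
$$(\ell-1)r+\sum_i\tbinom{|B_i|}2+r\le\tfrac32mr\le3r^{3/2}.$$
The claim follows from Lemma 2.1 and (1). $\square$

We also need the following known bound [BFFG18, Lemma 3.4]: for $0\le t\le r$ and $x=t/r$,
$$S_0+\cdots+S_{t-1}\ge(x-x^2/2)\,\mathrm{OPT}.\tag{5}$$

Normalize $\mathrm{OPT}=1$, and suppose that $S_{r-1}\le\lambda=o(r^{-3/2})$. If $rS_{r-m}\le\sqrt2-1$, then Lemma 4.2 gives $S\ge2-\sqrt2-o(1)$.

Otherwise, take $t=\lfloor(2-\sqrt2)r\rfloor$. By (5), the first $t$ steps contribute at least $\sqrt2-1-o(1)$. By (1), each of $S_t,\dots,S_{r-m}$ exceeds $(\sqrt2-1)/r$, and there are $(\sqrt2-1-o(1))r$ such terms. Therefore
$$S\ge(\sqrt2-1)+(\sqrt2-1)^2-o(1)=2-\sqrt2-o(1).$$

## 5 Beyond the plateau

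In this section we prove parts (c) and (d) of Theorem 1.2, using Lemma 3.4 with more stages.

### 5.1 Two stages

Suppose that $\lambda r^{3/2}\to\infty$. Take $M=1+\lceil\max(r^{1/4},\,1/(\lambda r))\rceil$, so that $m=M^2=o(r)$.

The three-part instance of [Fil18, Section 4.1] has $f(\mathcal U)=\mathrm{OPT}=12$ and $S=7$. Lemma 3.3 applies to it with $K=3$ and $\alpha=7/12$, which is slightly less than $2-\sqrt2$. Add $1/8$ times the resulting scheme to the scheme of Lemma 4.1. For large $r$, the sum has caps in $[\delta,2]$ and $m$-residue at most $\delta+3/8\le2\delta$.

Apply Lemma 3.4 with $n=2$ and $\phi=2\delta$. The last cap becomes $\delta/(M-1)\le\lambda r$, and the cost increases by $o(r)$. The value is $(9/8-o(1))r\ge r$. By Lemma 3.2,
$$\limsup\rho(r,\lambda)\le\frac{8(2-\sqrt2)+7/12}{9}<0.5856.$$

### 5.2 Many stages

Suppose that $\lambda r^{1+\epsilon}\to\infty$ for every $\epsilon>0$. Fix an integer $n\ge1$ and an arbitrary instance, with parameters $\alpha$ and $K$ as in Lemma 3.3. Apply Lemma 3.4 to the corresponding scheme, with $M=\lfloor r^{1/(2n)}\rfloor$ and $\phi=K$.

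The value is $V=r-O(1)$ and the last cap is $O(r^{-1/(2n)})$, which is at most $\lambda V$ for large $r$. The cost is at most $\alpha V+Kr/n+o(r)$. By Lemma 3.2,
$$\limsup\rho(r,\lambda)\le\alpha+K/n.$$
Letting $n\to\infty$ and then taking the infimum over instances gives $\limsup\rho(r,\lambda)\le\rho_\infty$. On the other hand, $\rho(r,\lambda)\ge\rho_\infty$ by definition.

## 6 Coverage functions

In this section we prove Theorem 1.3.

### 6.1 Upper bound

We replace the generic elements of Lemma 3.4 by a harmonic sum. Fix a coverage instance, and take the scheme of Lemma 3.3. Put
$$m=\lceil\sqrt r\rceil,\qquad H=\sum_{k=1}^{m-1}\frac1k,\qquad\eta=K/H=O(1/\ln r).$$
The points covered by $P_j$ have total weight at most $K$. Splitting points if necessary, divide them into pieces $U_{j,1},\dots,U_{j,m-1}$, where $U_{j,k}$ has weight at most $\eta/k$. For $|\sigma|=r-k$ with $1\le k<m$, redefine
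$$s_\sigma=\bigcup_{j\notin\sigma}U_{j,k},$$
and let $s_\sigma$ be empty for $|\sigma|=r$.

Every redefined set has weight at most $\eta$. If $\sigma$ omits only $j$, then $A_\sigma$ covers all the original sets of color $j$. So the caps $c'_t=\max(c_t,c_{r-m},\eta)$ for $t\le r-2$ and $c'_{r-1}=\eta$ are valid. The cost increases by at most $mK+r\eta=o(r)$.

If $\lambda r\ln r\to\infty$, then $\eta\le\lambda V$ for large $r$, and Lemma 3.2 gives $\limsup\rho^{\mathrm{cov}}(r,\lambda)\le\alpha$. Since the instance was arbitrary and $\rho^{\mathrm{cov}}(r,\lambda)\ge\rho^{\mathrm{cov}}_\infty$, this proves Theorem 1.3(b).

### 6.2 Lower bound

Legal proofs are valid for all submodular functions, so they cannot give this bound. Instead, we study the time at which a single point is covered.

**Lemma 6.1.** *Let $\pi$ be a uniformly random permutation. Let $\tau=\tau(\pi)\in\{1,\dots,r-1,\infty\}$ be such that for each finite $d$, the event $\tau=d$ is determined by $\pi(1),\dots,\pi(d)$. Put $q=\Pr[\tau=\infty]$, $q_j=\Pr[\tau=\infty\mid\pi(r)=j]$, and*
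$$\Lambda=\min_jq_j+\sum_{d=1}^{r-1}\frac r{r-d}\,\mathbb E\big[\mathbf 1_{\tau=d}\,q_{\pi(d)}\big].$$
*Then $q\le2\Lambda^{1/4}$.*

*Proof.* We may assume that $\Lambda<1$. Fix $\theta>\sqrt\Lambda$. The set $J=\{j:q_j\le\theta\}$ is nonempty; let $N=|J|$. Write $\Pr^*$ for probability conditioned on $\pi(r)\in J$. Suppose that an event $E$ is determined by the first $d\le r-1$ entries of $\pi$, and implies that exactly one color of $J$ is missing from them. Then
$$\Pr\nolimits^*[E]=\frac r{N(r-d)}\Pr[E].\tag{6}$$

Let $\nu$ be the least $d\ge0$ such that exactly one color of $J$ is missing from the first $d$ entries, and put $X=N(r-\nu)/r$. The colors of $J$ separate the other colors into $N+1$ gaps, each of expected length $(r-N)/(N+1)$. The last $r-\nu$ entries consist of two gaps and one color of $J$, and so $\mathbb E[X]\le2$. By the Cauchy–Schwarz inequality and (6),
$$q^2\le\Pr[\tau>\nu]^2\le\mathbb E[X]\cdot\mathbb E[\mathbf 1_{\tau>\nu}/X]\le2\Pr\nolimits^*[\tau>\nu].$$

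By the definition of $J$, we have $\Pr^*[\tau=\infty]\le\theta$. If $\pi(r)\in J$ and $\nu<\tau=d\le r-1$, then $\pi(d)\notin J$, and exactly one color of $J$ is missing from the first $d$ entries. By (6),
$$\Pr\nolimits^*[\nu<\tau=d]\le\frac r{r-d}\Pr[\tau=d,\ \pi(d)\notin J]\le\frac1\theta\cdot\frac r{r-d}\,\mathbb E\big[\mathbf 1_{\tau=d}\,q_{\pi(d)}\big].$$
Summing over $d$ gives $q^2\le2\theta+2\Lambda/\theta$. Now let $\theta$ decrease to $\sqrt\Lambda$. $\square$

Consider a coverage instance with $\mathrm{OPT}=1$. The weights $w(v)$ of the points covered by $o_1,\dots,o_r$ form a probability distribution, and all sums over $v$ below range over these points. Let $\tau_v$ be the step in which the algorithm first covers $v$, with $\tau_v=\infty$ if this does not happen in the first $r-1$ steps. Define $q(v)$, $q_j(v)$ and $\Lambda(v)$ as in Lemma 6.1.

Let $G_j$ be the expected last gain conditioned on $\pi(r)=j$. The average of the $G_j$ is $S_{r-1}$. Any fixed set $b\in P_j$ is available when $j$ arrives last, and so
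$$\sum_{v\in b}w(v)q_j(v)\le G_j.\tag{7}$$
Taking $b=o_j$ and summing over $j$ gives
$$\sum_vw(v)\min_jq_j(v)\le rS_{r-1}.$$
Next, the set $b=s_{\pi(1)\dots\pi(d)}$ contains every $v$ with $\tau_v=d$. Applying (7) to it and averaging over $\pi$ gives
$$\sum_vw(v)\,\mathbb E\big[\mathbf 1_{\tau_v=d}\,q_{\pi(d)}(v)\big]\le S_{r-1}.$$
Combining these bounds,
$$\sum_vw(v)\Lambda(v)\le rS_{r-1}\Big(1+\sum_{d=1}^{r-1}\frac1{r-d}\Big)\le r(2+\ln r)S_{r-1}.$$
Finally, Lemma 6.1 and Jensen's inequality give
$$1-S\le\sum_vw(v)q(v)\le2\Big(\sum_vw(v)\Lambda(v)\Big)^{1/4}\le2\big(r(2+\ln r)S_{r-1}\big)^{1/4},$$
which proves Theorem 1.3(a).

## 7 An open question

Lemma 3.4 with $n$ stages reaches values of $\lambda$ just above $r^{-1-1/n}$. Theorem 1.2 shows that the ratio does change at these scales for $n=1$ and $n=2$. We do not know whether this continues. Does $\rho(r,r^{-1-\beta})$ converge to a step function of $\beta$, constant on each interval $(\frac1{n+1},\frac1n)$ and with a jump at every $1/n$?

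## References

[BFFG18] Niv Buchbinder, Moran Feldman, Yuval Filmus, and Mohit Garg. Online submodular maximization: Beating 1/2 made simple. arXiv:1807.05529, 2018.

[Fil18] Yuval Filmus. Random order greedy up to 4 parts. Manuscript, 2018.

[KMZ18] Nitish Korula, Vahab Mirrokni, and Morteza Zadimoghaddam. Online submodular welfare maximization: Greedy beats 1/2 in random order. *SIAM J. Comput.*, 47(3):1056–1086, 2018. arXiv:1712.05450.

[Lov83] László Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

[W+26] David P. Woodruff, Vincent Cohen-Addad, et al. Accelerating scientific research with Gemini: Case studies and common techniques. arXiv:2602.03837, 2026. Section 3.1 by Morteza Zadimoghaddam and Vahab Mirrokni.
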